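\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defn}{\stackrel{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{The optimal speed of cutoff rate improvement\\ by bijective channel combining and splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ar{\i}kan's method of cutoff rate improvement, $n$ copies of a discrete memoryless channel (DMC) are combined through a bijective relabeling of their inputs. The result is split into $n$ subchannels with independent inputs over the original alphabet. We determine how fast the best normalized sum cutoff rate approaches capacity, for every DMC with positive dispersion. For two input letters the gap is asymptotic to an explicit constant times $(\ln n/n)^{3/4}$. For three or more input letters it is of exact order $n^{-3/4}$. By contrast, binary inputs that are uniform or frozen, as in polar codes with any kernel for symmetric channels, leave a gap of order at least $n^{-1/2}$. The faster convergence is obtained with strongly biased inputs and randomly constructed nonlinear label maps, for which we claim no efficient implementation.
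\end{abstract}

\section{Introduction}
Consider a DMC $V$ with input alphabet $\cX=\{0,\ldots,q-1\}$, a finite output alphabet, and capacity $C$. Rates are in nats. Let $\mu$ be the capacity-achieving output distribution, so that $D(V(\cdot|x)\|\mu)\le C$ for all $x$, with equality on the support of any capacity-achieving input \cite{Gallager}. Let $\sigma_x^2$ be the variance of $\ln[V(Y|x)/\mu(Y)]$ for $Y\sim V(\cdot|x)$. The {\sl dispersion} \cite{PPV} is
\begin{align}\label{dispersion}
\sigma^2\defn\min_P\sum_x P(x)\sigma_x^2,
\end{align}
where $P$ ranges over the capacity-achieving input distributions.

For a pair of finite random variables $(U,Z)$ with $U\sim Q$ on $\cX$, the {\sl cutoff rate} is
\begin{align*}
R_0(U,Z)\defn-\ln\E\,\omega(Z)^2,\quad
\omega(z)\defn\sum_u\sqrt{Q(u)P(u|z)}.
\end{align*}
This is Gallager's function $E_0$ at $\rho=1$. Let $\iota=\iota(U;Z)\defn\ln[P(U|Z)/Q(U)]$ be the information density. Since $\omega(Z)=\E[e^{-\iota/2}|Z]$, Jensen's inequality gives
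\begin{align}\label{sandwich}
-\ln\E\,e^{-\iota}\le R_0(U,Z)\le I(U;Z).
\end{align}
If $\sigma=0$, some capacity-achieving input has constant information density, and by \eqref{sandwich} the cutoff rate of $V$ already equals $C$. We therefore assume $\sigma>0$ throughout.

\subsection{Ar{\i}kan's example}
Pinsker \cite{Pinsker} and Massey \cite{Massey} observed that several sequential decoders working on correlated subchannels can together exceed the cutoff rate of the underlying channel. Ar{\i}kan \cite{Arikan05} made this into a general method, whose simplest case is the following.

\begin{Example}[Ar{\i}kan \cite{Arikan05}]
Send $U_1\oplus U_2$ and $U_2$ over two copies of a binary erasure channel (BEC) with erasure probability $0<\epsilon<1$, where $U_1,U_2$ are independent uniform bits. Decode $U_1$ first, and then $U_2$ given $U_1$. The two decoders face BECs with erasure probabilities $2\epsilon-\epsilon^2$ and $\epsilon^2$. Their cutoff rates add up to
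\begin{align*}
\ln\frac{4}{(1+2\epsilon-\epsilon^2)(1+\epsilon^2)}>2\ln\frac{2}{1+\epsilon},
\end{align*}
and the right side is twice the cutoff rate of the original BEC.
\end{Example}

Ar{\i}kan obtained a similar gain for the binary symmetric channel (BSC). He asked how quickly the sum cutoff rate can approach capacity as the number $n$ of combined channels grows.

\subsection{Outline}
We answer this question within the framework of \cite{Arikan05}. Section~\ref{sec:framework} recalls the framework, states the results, and compares them with what is known from polar coding. Section~\ref{sec:examples} gives two small channels whose cutoff rate is very close to their mutual information. Section~\ref{sec:maps} builds label maps whose subchannels imitate these two channels. Section~\ref{sec:limits} proves the matching converses.

\section{Channel combining and splitting}\label{sec:framework}
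A system of size $n$ consists of a bijective {\sl label map} $f:\cX^n\to\cX^n$ and independent inputs $U_j\sim Q_j$, $1\le j\le n$, where each $Q_j$ is an arbitrary distribution on $\cX$. The word $\bX=f(\bU)$ is sent over $n$ independent copies of $V$, and $\bY$ is received. As in multi-level coding \cite{Imai}, decoder $j$ knows $\bY$ and $U^{j-1}=(U_1,\ldots,U_{j-1})$. The {\sl sum cutoff rate} is
\begin{align*}
R_{0,S}(\bU,\bY)\defn\sum_{j=1}^n R_0(U_j,\bY U^{j-1}).
\end{align*}
Because the inputs are independent, the $j$th term equals the conditional cutoff rate $R_0(U_j,\bY|U^{j-1})$ of \cite{Arikan05}. Let
\begin{align*}
\Delta_n\defn nC-\max_{f,Q_1,\ldots,Q_n}R_{0,S}(\bU,\bY).
\end{align*}
The best normalized sum cutoff rate is then $C-\Delta_n/n$.

Fix $P$ attaining the minimum in \eqref{dispersion}. We have $0<C<H(P)\le\ln q$, because $C=0$ or $C=H(P)$ would make the information density a function of the input and so force $\sigma=0$. Put
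\begin{gather*}
\theta\defn1-\frac{C}{\ln q},\qquad L_n\defn\sigma\sqrt{\tfrac12\,n\ln n},\\
\Gamma_n\defn\frac{L_n^{3/2}}{\sqrt{2\theta n}}
=\frac{\sigma^{3/2}}{2^{5/4}\sqrt\theta}\;n^{1/4}(\ln n)^{3/4}.
\end{gather*}

\begin{Theorem}\label{thm:main}
Let $V$ be a DMC with $q$ input letters and $\sigma>0$. As $n\to\infty$,
\begin{align*}
\Delta_n=\begin{cases}(1+o(1))\,\Gamma_n,& q=2,\\[2pt]
\Theta(n^{1/4}),& q\ge3.\end{cases}
\end{align*}
\end{Theorem}

Asymptotic constants may depend on $V$. For the BSC with crossover probability $0.1$, which is the numerical example of \cite{Arikan05}, the optimal gap per channel use is asymptotically about $0.329\,(\ln n/n)^{3/4}$ nats. Biased inputs are necessary for this, even when $V$ is symmetric.

\begin{Theorem}\label{thm:uniform}
Let $q=2$ and $\sigma>0$. There is a constant $c>0$ such that, for all large $n$, every system in which each $U_j$ is uniform or constant satisfies $nC-R_{0,S}(\bU,\bY)\ge c\sqrt n$.
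\end{Theorem}

The closest earlier results come from polar coding, which grew out of this problem \cite{Origin}. The two-copy transform improves the whole function $E_0$ for binary-input channels \cite{AlsanTelatar}. Its Kronecker powers drive the normalized sum cutoff rate to the symmetric capacity \cite{Arikan09}, at a polynomial speed \cite{HAU,MHU}; on the BEC the gap is about $n^{-1/3.63}$. Large kernels give codes within $n^{-1/2+\varepsilon}$ of capacity on the BEC \cite{FHMV}, on binary-input symmetric channels \cite{GRY}, and on all DMCs \cite{WangDuursma}. For binary-input symmetric channels these codes are systems in the above sense, with the same bound on the gap of the normalized sum cutoff rate.

We know of no earlier bound below the order $n^{-1/2}$ for the systems defined above. Theorem~\ref{thm:uniform} shows that no choice of binary kernel, linear or not, can give one with uniform or frozen inputs. Theorem~\ref{thm:main} does not conflict with the $n^{-1/2}$ limit for block codes of length $n$ \cite{PPV}, since each subchannel is to be used with its own long outer code.

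We will use three elementary properties of $R_0$.
\begin{itemize}
\item[(R1)] Processing $Z$ cannot increase $R_0(U,Z)$.
\item[(R2)] If two laws of $(U,Z)$ have the same $Q$ and are at $L^1$ distance $\delta$, their cutoff rates differ by $O(\sqrt\delta)$. The constant depends only on $q$.
\item[(R3)] If $\Xi$ is independent of $U$, then $e^{-R_0(U,Z\Xi)}$ is the average of $e^{-R_0(U,Z)}$ over the laws conditioned on $\Xi$. Hence the average of the conditioned cutoff rates is at least $R_0(U,Z\Xi)$.
\end{itemize}
They follow from the Cauchy--Schwarz and Jensen inequalities, the bound $e^{-R_0}\ge1/q$, and the formula
\begin{align*}
e^{-R_0}=\sum_{u,u'}\sqrt{Q(u)Q(u')}\sum_z\sqrt{P(u,z)P(u',z)}.
\end{align*}

\section{Z-channel and ternary examples}\label{sec:examples}
The information delivered by $n$ uses of $V$ fluctuates by an amount of order $\sqrt n$. With uniform bits, this fluctuation costs order $\sqrt n$ in sum cutoff rate. We will divide it among order $n$ subchannels, each of which takes a share $d$ of about $n^{-1/2}$ and loses only about $d^{3/2}$.

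A {\sl step} is a triple $(U,O,B)$ in which $U\in\cX$ and $O$ is independent of $B$. Its parameters are
\begin{align*}
a\defn I(U;O),\qquad d\defn I(U;B|O).
\end{align*}
Let $\Omega(\gamma)$ be the observation that equals $(O,B)$ with probability $\gamma$ and $(O,?)$ otherwise, where the choice is independent of the triple. Then $I(U;\Omega(\gamma))=a+\gamma d$. By (R1), $R_0(U,\Omega(\gamma))$ is nondecreasing in $\gamma$.

\begin{Example}[Z-step]\label{ex:Z}
Let $O$ be constant, so that $a=0$. For small $p>0$, let $(U,B)$ equal $(0,1)$, $(1,0)$, $(0,0)$ with probabilities $2p$, $p$, $1-3p$. The corresponding values of $\iota(U;B)$ are
\begin{align*}
-\ln(1-p),\quad-\ln(1-2p),\quad-\ln\Big(1+\frac{2p^2}{1-3p}\Big).
\end{align*}
So $\iota(U;B)=O(p)$, its variance is $O(p^3)$, and $d=2p^2+3p^3+O(p^4)$. Also,
\begin{align*}
e^{-R_0(U,B)}&=2p(1-p)+\big(p+\sqrt{(1-p)(1-3p)}\big)^2\\
&=1-2p^2-p^3+O(p^4).
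\end{align*}
Using (R3) and $R_0\ge1-e^{-R_0}$, we obtain
\begin{align}\label{Zstep}
R_0(U,\Omega(\gamma))\ge\gamma d-(1+O(p))\,\gamma\,d^{3/2}/\sqrt2.
\end{align}
\end{Example}

The loss in \eqref{Zstep} persists when $\gamma$ is close to $1$. With a third input letter, most of the loss can be moved to the event that $B$ is erased.

\begin{Example}[Ternary step]\label{ex:ternary}
Let $p,\alpha>0$ be small, and let $U$ have the law $Q=(\frac12-p,\,p,\,\frac12)$ on $\{0,1,2\}$. Give weight $1-\alpha$ to each of the sets $\{0,1\}$ and $\{2\}$, and weight $\alpha$ to each of $\{0\}$ and $\{1,2\}$. Given $U$, choose one of the two sets containing $U$ with probability equal to its weight, and call it $F$.

Let $O=*$ if $F$ is $\{0,1\}$ or $\{0\}$, and let $O=F$ otherwise. When $O=*$, let $B$ be the indicator of $F=\{0\}$. When $O\ne*$, draw $B$ afresh from its conditional law given $O=*$. Then $B$ is independent of $O$.

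We have $\iota(U;OB)=-\ln Q(F)$. This equals $\ln2$ with probability $1-\alpha$ and is $\ln2+O(p)$ otherwise. The density $\iota(U;O)$ has the same value when $O\ne*$. When $O=*$, it equals $-\ln(\frac12-\alpha p)$ for $U=0$ and $\ln(1-\alpha)-\ln(\frac12-\alpha p)$ for $U=1$. Thus both densities are $\ln2+O(p+\alpha)$, and
\begin{align*}
\E(\iota(U;OB)-\ln2)^2&=O(\alpha p^2),\\
\E(\iota(U;O)-\ln2)^2&=O(\alpha p^2+p\alpha^2).
\end{align*}
The difference of their means is
\begin{align*}
d&=-\alpha(\tfrac12-p)\ln(1-2p)+(\tfrac12-\alpha p)\ln(1-2\alpha p)\\
&\qquad-p(1-\alpha)\ln(1-\alpha)\\
&=\alpha p\,(1+O(p+\alpha)).
\end{align*}
By \eqref{sandwich}, $I-R_0\le\operatorname{Var}\iota$ for any pair with $|\iota-I|\le1$. Therefore
\begin{align}\label{Tstep}
R_0(U,\Omega(\gamma))\ge a+\gamma d-O\big(d\,[\,p+(1-\gamma)\alpha\,]\big).
\end{align}
\end{Example}

\section{Nonlinear label maps}\label{sec:maps}
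This section proves the upper bounds on $\Delta_n$. We first construct maps that are not injective, and afterwards make them bijective at a cost of $o(n^{1/4})$. A quantity is {\sl negligible}, written $\negl$, if it decays faster than every power of the block length, uniformly in all other indices and parameters. All block lengths are taken to be large.

We need the following standard form of the soft covering lemma \cite{HanVerdu,Cuff}.

\begin{Lemma}\label{lem:cover}
Let $(U,Z)$ be any pair of finite random variables, let $Z_1,\ldots,Z_N$ be independent copies of $Z$, and let $h>0$. The expected $L^1$ distance between $\frac1N\sum_tP_{U|Z}(\cdot|Z_t)$ and $P_U$ is at most
$2\Pr\{\iota(U;Z)>\ln N-h\}+e^{-h/2}$.
\end{Lemma}
\begin{IEEEproof}
Split $P(u|z)$ into two parts according to whether it exceeds $Ne^{-h}P_U(u)$. The part that exceeds it contributes at most the first term. For each $u$, the sample mean of the other part has variance at most $e^{-h}P_U(u)^2$. Summing the standard deviations gives the second term.
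\end{IEEEproof}

\subsection{A block built from steps}
A {\sl block} of length $\ell$ is specified by the following data, where $h\defn\ell^{1/5}$.
\begin{itemize}
\item A number $L$ with $L_\ell\le L\le2\sqrt\ell\ln\ell$.
\item A list of $m\le\ell$ independent steps $(U_j,O_j,B_j)$ from Examples~\ref{ex:Z} and~\ref{ex:ternary}, with $\sum_jd_j=2L$. All their parameters $p,\alpha$ are at most $\ell^{-1/4}(\ln\ell)^{10}$. We write $A=\sum_ja_j$ and $D_j=d_1+\cdots+d_j$.
\item An integer $k'$. Either $k'\ln q\ge A+2h$, or $k'=0$ and all steps are Z-steps.
\item A set $\cK$ of {\sl tags} with $\ln|\cK|\le\ell^{0.99}$.
\end{itemize}
Define
\begin{gather*}
M=\lceil e^{\ell C+L}\rceil,\qquad\lambda=k'\ln q-A+\ell C-L,\\
k=\Big\lceil\frac{\lambda+5h}{\ln q}\Big\rceil,\qquad r=\Big\lceil\frac{10h}{\ln q}\Big\rceil.
\end{gather*}
The information densities of a step lie within $\ell^{-1/4+o(1)}$ of their means and have variances at most $\ell^{-3/4+o(1)}$. Bernstein's inequality shows that, except with negligible probability,
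\begin{align}\label{conc}
\Big|\sum_{i\le m}\iota(U_i;O_i)-A\Big|&\le h,\nonumber\\
\max_{j\le m}\Big|\sum_{i\le j}\iota(U_i;B_i|O_i)-D_j\Big|&\le h.
\end{align}
Here $\iota(u;b|o)=\ln[P(u|o,b)/P(u|o)]$.

For $t'\in\cX^{k'}$, $1\le t\le M$, $j\le m$ and $\kappa\in\cK$, draw {\sl marks} $o_j(t')$ and $b_j(t)$ with the laws of $O_j$ and $B_j$, and codewords $\bx_\kappa(t)\sim P^{\ell}$, all independently. We compare two experiments.

In the {\sl ideal experiment}, indices $T'$ and $T$ are drawn uniformly and independently. The $U_j$ are then drawn independently from the conditional laws $P(\cdot\,|\,o_j(T'),b_j(T))$ of the steps. On average over the marks, the triples $(U_j,o_j(T'),b_j(T))$ are independent and have the laws of the given steps. Let $\pi(\cdot|\bu)$ be the conditional law of $(T',T)$ given the marks and $\bU=(U_1,\ldots,U_m)=\bu$. Take it to be uniform if $\bu$ has probability zero. Given the marks, draw a further table of independent entries
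\begin{align*}
\tau(\bu,\bs)\sim\pi(\cdot|\bu),\qquad\bu\in\cX^m,\ \bs\in\cX^k.
\end{align*}
Let $\Xi$ consist of the marks, the codewords and $\tau$.

In the {\sl actual experiment}, the inputs are $U_1,\ldots,U_m$ followed by $S_1,\ldots,S_k$. They are independent of each other and of $\Xi$. Each $U_j$ has the law $Q_j$ prescribed by its step, and each $S_j$ is uniform. We set $(T',T)=\tau(\bU,\bS)$.

In both experiments a tag $\kappa$ is fixed, $\bX=\bx_\kappa(T)$ is sent, and $\bY$ is received. The {\sl residue} of the block consists of $S^r$ and the set $\{j:U_j=1\}$, where the set is replaced by a dummy value if it has more than $\ell^{0.76}$ elements. The expected size of the set is at most $\ell^{3/4+o(1)}$, so the dummy value has negligible probability. The residue takes at most $\exp(\ell^{0.77})$ values.

Write $\iota(\bx;\by)=\ln[V^\ell(\by|\bx)/\mu^\ell(\by)]$. In both experiments $\xi\defn\iota(\bX;\bY)-\ell C$ is a sum of $\ell$ bounded i.i.d.\ variables with mean $0$ and variance $\sigma^2$. Put
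\begin{align*}
G(x)=\Pr\{\xi\ge x\},\qquad\gamma_j=G(L-D_{j-1}+3h).
\end{align*}

\begin{Lemma}\label{lem:block}
(a) The laws of $(\Xi,\bU,T',T,\bX,\bY)$ in the two experiments are at negligible distance. In particular, the law of $T'$ is at negligible distance from uniform.

In the actual experiment the following also hold.

(b) Except with negligible probability, no $\bs\ne\bS$ with $s^r=S^r$ has $\tau(\bU,\bs)=(T',T)$.

(c) From $\Xi$, $T'$, $\bX$ and the residue one can recover $(\kappa,\bU,\bS)$ with negligible error probability.

(d) For $j\le m$,
\begin{align*}
R_0(U_j,\Xi\,T'\bY U^{j-1})\ge R_0(U_j,\Omega_j(\gamma_j))-\negl,
\end{align*}
where the right side refers to the $j$th step. Moreover, $T$ can be recovered from $(\kappa,\Xi,T',\bY,\bU)$ with probability at least $\gamma_{m+1}-\negl$.
\end{Lemma}
\begin{IEEEproof}
(a) In the ideal experiment the law of $\bU$ given the marks is
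\begin{align*}
\tilde Q(\bu)=\frac1{q^{k'}M}\sum_{t',t}\prod_jP(u_j|o_j(t'),b_j(t)).
\end{align*}
Apply Lemma~\ref{lem:cover} to the average over $t$, conditionally on the marks of $t'$. This is legitimate because $B_j$ is independent of $O_j$. By \eqref{conc} and $\ln M\ge2L+2h$, that average may be replaced by $\prod_jP(u_j|o_j(t'))$ with negligible expected $L^1$ error. If $k'>0$, apply the lemma again to the average over $t'$, using $k'\ln q\ge A+2h$. It follows that $\E\|\tilde Q-Q\|_1$ is negligible, where $Q=\prod_jQ_j$.

In particular, $\frac12\le\tilde Q(\bU)/Q(\bU)\le2$ except with negligible probability. Bayes' rule gives
\begin{align*}
-\ln\pi(T',T|\bU)&=\ln(q^{k'}M)+\ln\frac{\tilde Q(\bU)}{Q(\bU)}\\
&\qquad-\sum_j\iota(U_j;o_j(T')b_j(T)).
\end{align*}
Hence, by \eqref{conc}, except with negligible probability,
\begin{align}\label{flat}
|-\ln\pi(T',T|\bU)-\lambda|\le3h.
\end{align}
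Given $\Xi$ and $\bU=\bu$, the pair $(T',T)$ has law $\pi(\cdot|\bu)$ in the ideal experiment. In the actual experiment it has the empirical law of the $q^k$ samples $\tau(\bu,\cdot)$. Apply Lemma~\ref{lem:cover} with both variables equal to one sample from $\pi(\cdot|\bu)$. By \eqref{flat} and $k\ln q\ge\lambda+5h$, the two laws are at negligible expected distance. Finally, $(\bX,\bY)$ is generated in the same way in both experiments.

(b) By (a), \eqref{flat} also holds in the actual experiment except with negligible probability. Given the marks and $(\bU,\bS,T',T)$, the other entries $\tau(\bU,\bs)$ have law $\pi(\cdot|\bU)$. Under \eqref{flat}, the union bound is $q^{k-r}e^{-\lambda+3h}\le qe^{-2h}$.

(c) The index $T$ is independent of the codewords. So, given $\bX$, the probability that another codeword with any tag equals $\bX$ is at most $|\cK|MP^\ell(\bX)$. Since $H(P)>C$, Hoeffding's inequality shows that this is exponentially small except with exponentially small probability. Thus $\bX$ identifies $(\kappa,T)$. In both kinds of step, $U_j$ is determined by $O_j$ and by whether $U_j=1$. So, by (a), $T'$ and the residue give $\bU$. Then (b) gives $\bS$.

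(d) Work in the ideal experiment and fix $j\le m+1$. Give each $t$ the score
\begin{align*}
\iota(\bx_\kappa(t);\bY)+\sum_{i<j}\iota(U_i;b_i(t)|o_i(T')).
\end{align*}
Let $\hat T$ be the unique $t$ whose score is at least $\ln M+h$, and let $\hat T=\,?$ if there is no unique such $t$. For $t\ne T$, the codeword and marks of $t$ are independent of the other variables in its score, so the exponential of the score has mean $1$. By Markov's inequality, some $t\ne T$ reaches the threshold with probability at most $e^{-h}$. Under \eqref{conc}, the score of $T$ is at least $\ell C+\xi+D_{j-1}-h$. Therefore
\begin{align*}
\gamma'\defn\Pr\{\hat T=T\}\ge\gamma_j-\negl.
\end{align*}
With (a), the case $j=m+1$ gives the last assertion.

For $j\le m$, the event $\{\hat T=T\}$ is determined by $T'$, $T$, $\bY$, $U^{j-1}$, the codewords, and the marks of index less than $j$. These are jointly independent of the triple $(U_j,o_j(T'),b_j(T))$. The receiver can compute $(o_j(T'),b_j(\hat T))$, with $b_j(?)=\,?$. This pair coincides with an observation $\Omega_j(\gamma')$ except with probability $e^{-h}$. Now apply (a), (R1) and (R2).
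\end{IEEEproof}

We say that step $j$ {\sl covers} the interval $[L-D_j,L-D_{j-1}]$. These intervals tile $[-L,L]$ from right to left. For every $x$ covered by step $j$,
\begin{align}\label{gam}
G(x+4h)\le\gamma_j\le G(x).
\end{align}
Bernstein's inequality gives $\Pr\{|\xi|\ge x\}\le2e^{-\phi(x)}$, where $\phi(x)=x^2/(2\ell\sigma^2+Kx)$ and $K$ depends only on $V$. The ratio $\phi(x)/x$ is increasing, and $\phi(L_\ell)=\frac14\ln\ell-o(1)$. Hence
\begin{align}\label{tail}
\E(|\xi|-L)^+\le\frac{2L_\ell\,e^{-\phi(L_\ell)}}{\phi(L_\ell)}=O(\ell^{1/4}).
\end{align}
Since $\int_{-L}^LG=\E(\xi+L)^+-\E(\xi-L)^+$ and $\E(\xi+L)^+\ge L$, the last two displays give
\begin{align}\label{area}
\sum_j\gamma_jd_j\ge\int_{-L}^LG(x)\,dx-4h\ge L-O(\ell^{1/4}).
\end{align}

\subsection{Maps from a single block}
A {\sl scheme} of length $N$ with tag set $\cK$ has three parts:
\begin{itemize}
\item at most $N$ independent inputs in $\cX$, taken in a fixed order, and a finite random table $\Xi$ independent of them;
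\item a word $\bX\in\cX^N$ that is a function of the inputs, $\Xi$ and the tag;
\item a residue that is a function of the inputs and takes at most $\exp(N^{7/9})$ values.
\end{itemize}
We require that the tag and the inputs can be recovered from $\Xi$, $\bX$ and the residue, with negligible error probability for every tag. The {\sl loss} of the scheme is $NC$ minus its sum cutoff rate when the decoders also know $\Xi$ and the tag. In our schemes the cutoff rate of each input is the same for all tags, by symmetry.

\begin{Proposition}\label{prop:single}
For every $q\ge2$ and every tag set with $\ln|\cK|\le\ell^{0.99}$, there is a scheme of length $\ell$ with loss at most $(1+o(1))\Gamma_\ell$.
\end{Proposition}
\begin{IEEEproof}
Use one block with $k'=0$, $L=L_\ell$, and Z-steps only. Then $\lambda=\ell C-L$. Cover $[0,L]$ by $m_1=\lfloor\ell/\sqrt{\ln\ell}\rfloor$ equal steps, and cover $[-L,0]$ by
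\begin{align*}
m_2=\ell-k-m_1=(\theta+o(1))\ell
\end{align*}
equal steps. The required parameters $p\sim\sqrt{d/2}$ exist by continuity and are in the permitted range. There are $\ell$ inputs, and Lemma~\ref{lem:block}(c) gives the recovery property.

By Lemma~\ref{lem:block}(d), \eqref{Zstep} and \eqref{area}, the cutoff rates of the $U_j$ add up to at least
\begin{align*}
L-O(\ell^{1/4})-(1+o(1))\sum_j\gamma_jd_j\sqrt{d_j/2}.
\end{align*}
Over the first $m_1$ steps, \eqref{gam} gives $\sum\gamma_jd_j\le\E\xi^+\le\sigma\sqrt\ell$, and $d_j=O(\ell^{-1/2}\ln\ell)$. These steps contribute $O(\ell^{1/4}\sqrt{\ln\ell})=o(\Gamma_\ell)$ to the last sum. The other steps contribute at most $L\sqrt{L/(2m_2)}=(1+o(1))\Gamma_\ell$.

Now consider $S_j$ with $j>r$. Among the $q^{k-j+1}$ words $\bs$ that begin with $S^{j-1}$, the receiver looks for a unique one with
\begin{align*}
\iota(\bx_\kappa(\tau(\bU,\bs));\bY)\ge(k-j+1)\ln q+h.
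\end{align*}
It outputs the $j$th letter of that word, or an erasure if there is no unique such word. By Lemma~\ref{lem:block}(b), the probability that a wrong candidate has $\tau(\bU,\bs)=T$ is negligible. Any other wrong candidate has a codeword independent of $\bY$, so one of these passes with probability at most $e^{-h}$. The event that $\bS$ fails the test depends only on $(\bX,\bY)$, which is independent of $\bS$ on average over $\Xi$. The threshold is at most $\lambda-(j-r)\ln q$, so this event has probability
\begin{align*}
\epsilon_j\le\Pr\{\xi<-L-(j-r)\ln q\}.
\end{align*}
Up to a negligible error, the receiver therefore sees $S_j$ through a $q$-ary erasure channel. Its cutoff rate is $\ln q-\ln(1+(q-1)\epsilon_j)$. By \eqref{tail},
\begin{align*}
\sum_{j>r}\epsilon_j\le\E(-\xi-L)^+/\ln q=O(\ell^{1/4}).
\end{align*}
So the cutoff rates of the $S_j$ add up to at least $(k-r)\ln q-O(\ell^{1/4})=\ell C-L-O(\ell^{1/4})$. Adding the two sums proves the claim.
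\end{IEEEproof}

\subsection{Maps from a chain of blocks}
A ternary step needs a reliable observation $O$. We supply it by carrying the index $T'$ of each block in the reliable inputs of the preceding block.

\begin{Proposition}\label{prop:chain}
For $q\ge3$ there is a scheme of length $N$, with a single tag, whose loss is $O(N^{1/4})$.
\end{Proposition}
\begin{IEEEproof}
{\sl The blocks.} Let $J=\lfloor\frac1{10}\log_2N\rfloor$. Put $\ell_i=2^{i-1}\lfloor N/2^J\rfloor$ for $i<J$, and choose $\ell_J$ so that $\sum_i\ell_i=N$. Then $\ell_1=\Theta(N^{0.9})$ and $2\ell_i\le\ell_{i+1}\le3\ell_i$.

In a block of length $\ell$ take $L=\lceil\ln\ell\rceil\sqrt\ell$. For $1\le t\le\lceil\ln\ell\rceil$, call $[(t-1)\sqrt\ell,t\sqrt\ell]$ the $t$th positive cell and its mirror image the $t$th negative cell. Let $c=\min(\theta,C)/20$. Cover each of these two cells by $\lceil c\ell/t^2\rceil$ equal steps. Then $d=O(t^2/\sqrt\ell)$ in these cells, and $m\le4c\ell$.

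Use Z-steps in all positive cells and throughout the first block. In the $t$th negative cell of every later block, use ternary steps with $\alpha=t^4\sqrt d$. By continuity, some $p=(1+o(1))t^{-4}\sqrt d$ gives the required value of $d$. All these parameters are in the permitted range.

A superscript $(i)$ will refer to block $i$. Set $k'^{(1)}=0$ and $k'^{(i+1)}=k^{(i)}-r^{(i)}$. Inductively, $k'^{(i)}\ln q\ge A^{(i)}$ gives $k'^{(i+1)}\ln q\ge(1-o(1))C\ell_i$. Each step has $a<1$, so $A^{(i+1)}\le4c\ell_{i+1}\le0.6\,C\ell_i$. Thus the condition on $k'$ holds in every block.

{\sl The encoder.} The inputs of the scheme are $\bU$ and $S^r$ of blocks $1,\ldots,J-1$, in this order, followed by $\bU$ and all of $\bS$ of block $J$. The blocks are encoded in the order $J,\ldots,1$. For $i<J$, the last $k^{(i)}-r^{(i)}$ letters of $\bS^{(i)}$ are set equal to $T'^{(i+1)}$. The number of inputs is
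\begin{align*}
\sum_i\big(m^{(i)}+k^{(i)}-k'^{(i)}\big)\le\sum_i\Big(4c+\frac{C}{\ln q}\Big)\ell_i\le N.
\end{align*}
The tables of different blocks are independent. The index $T'^{(i+1)}$ depends only on the tables and inputs of blocks $i+1,\ldots,J$. By Lemma~\ref{lem:block}(a) and backward induction, it is at negligible distance from uniform. So each block is at negligible distance from its own actual experiment; the errors add over only $O(\ln N)$ blocks.

The residue of the scheme is the list of block residues, which takes at most $\exp(JN^{0.77})\le\exp(N^{7/9})$ values. Applying Lemma~\ref{lem:block}(c) to blocks $1,\ldots,J$ in turn recovers all inputs, because $\bS^{(i)}$ supplies $T'^{(i+1)}$.

{\sl The decoders.} In every block, $1-\gamma_{m+1}=\Pr\{\xi<-L+3h\}$ is negligible by Hoeffding's inequality. By parts (d) and (b) of Lemma~\ref{lem:block}, a receiver that knows $T'$, $\bU$ and $S^r$ of a block can find $T$ and then $\bS$. By induction, the decoders of block $i$ can therefore find $T'^{(i)}$ with negligible error. So the bound in Lemma~\ref{lem:block}(d) applies to them. For the same reason, the last $k^{(J)}-r^{(J)}$ inputs are decoded with negligible error. Up to a negligible term, their cutoff rates add up to
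\begin{align}\label{clean}
(k^{(J)}-r^{(J)})\ln q=\sum_i\big(\ell_iC-L^{(i)}-A^{(i)}-O(\ell_i^{1/5})\big).
\end{align}

{\sl The loss.} Consider a block of length $\ell$. By \eqref{gam} and Hoeffding's inequality, $\gamma_j=O(t^{-8})$ in the $t$th positive cell and $1-\gamma_j=O(t^{-8})$ in the $t$th negative cell. Suppose the block is not the first. By \eqref{Zstep} and \eqref{Tstep}, each step in either cell has cutoff rate at least $a_j+\gamma_jd_j-O(t^{-4}d_j^{3/2})$. The $d_j$ in a cell add up to $\sqrt\ell$, so the error terms in the cell add up to $O(t^{-3}\ell^{1/4})$. Summing over $t$ and using \eqref{area}, the steps of block $i$ contribute at least
\begin{align*}
A^{(i)}+L^{(i)}-O(\ell_i^{1/4}).
\end{align*}
In the first block the same computation, without the factor $t^{-4}$, gives an error of $O(\ell_1^{1/4}\ln^2N)=o(N^{1/4})$. Adding these contributions to \eqref{clean} gives $NC-O(N^{1/4})$, since the $\ell_i$ grow geometrically.
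\end{IEEEproof}

\subsection{Making the map bijective}
Let $n_i=\lceil n^{(4/5)^i}\rceil$ for $1\le i\le7$, and let $n_0=n-n_1-\cdots-n_7$. Divide the $n$ channel uses into segments of these lengths, with independent inputs and tables.

On segment $0$ use Proposition~\ref{prop:single} with a single tag if $q=2$, and Proposition~\ref{prop:chain} if $q\ge3$. On segment $i$, for $1\le i\le6$, use Proposition~\ref{prop:single} with the residue of segment $i-1$ as the tag. This is allowed because $n_{i-1}^{7/9}=O(n_i^{35/36})$. On segment $7$ write out the residue of segment $6$ in base $q$. Order the inputs by segment, and add constant inputs to bring their number to $n$.

Each tag is a function of earlier inputs. It is thus known to the decoders of its segment, and it is independent of the inputs and table of that segment. By (R1) and (R3), the total loss is at most the loss of segment $0$ plus
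\begin{align*}
O(\Gamma_{n_1})+Cn_7=o(n^{1/4}),
\end{align*}
where we used $(4/5)^7<1/4$. Working backward from segment $7$, all inputs can be recovered from $\bX$ and the combined table $\Xi$. Let $\eta>0$ be a negligible upper bound on the error probability.

Let $R(\Xi)$ and $\mathrm{err}(\Xi)$ be the sum cutoff rate and the recovery error probability for a fixed table. By (R3), $\E R(\Xi)$ is at least the sum cutoff rate just computed. Some table satisfies
\begin{align*}
R(\Xi)-\mathrm{err}(\Xi)/\eta\ge\E R(\Xi)-1.
\end{align*}
For this table $R(\Xi)\ge\E R(\Xi)-1$, and $\mathrm{err}(\Xi)\le\eta(n\ln q+1)$ is negligible. The encoder is injective on the set of input vectors that are recovered correctly. Extend its restriction to this set to a bijection $f$ of $\cX^n$. This changes $\bX$ with negligible probability, so by (R2) it changes the sum cutoff rate negligibly. We have proved that $\Delta_n\le(1+o(1))\Gamma_n$ for $q=2$ and $\Delta_n=O(n^{1/4})$ for $q\ge3$.

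\section{Limits of cutoff rate improvement}\label{sec:limits}
We now prove the lower bounds in Theorem~\ref{thm:main}, and Theorem~\ref{thm:uniform}. The proofs do not use the bijectivity of $f$. The letter $K$ denotes positive constants that may change from line to line.

\subsection{A single subchannel}
Fix a pair $(U,Z)$ and discard the letters with $Q(u)=0$. Write
\begin{gather*}
I=I(U;Z),\qquad g=I-R_0(U,Z),\qquad s=e^{-I}\ge1/q,\\
r_u=P(u|Z)/Q(u),\qquad w_u=s\,r_u.
\end{gather*}
Thus $\E r_u=1$ and $\sum_uQ(u)r_u=1$. Define
\begin{align*}
\psi(w)=w\ln w-2w+2\sqrt w,\qquad w\ge0.
\end{align*}
This function is nonnegative and vanishes only at $0$ and $1$. It is convex and increasing on $[1,\infty)$. It is asymptotic to $2\sqrt w$ at $0$, to $(w-1)^2/4$ at $1$, and to $w\ln w$ at infinity. All pointwise comparisons with $\psi$ below follow from these facts and continuity.

Expanding the left side gives
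\begin{align}\label{id1}
\E\sum_uQ(u)\psi(r_u)+\E(1-\omega)^2&=I-1+e^{-R_0}\nonumber\\
&\le g'\defn g+I^2/2.
\end{align}
Similarly, $\Psi\defn\sum_uQ(u)\psi(w_u)$ satisfies
\begin{align}\label{id2}
\E\Psi&=2\sqrt s\,\E\omega-2s\nonumber\\
&\le2\sqrt s\,e^{-R_0/2}(1-e^{-g/2})\le g.
\end{align}

\begin{Lemma}\label{lem:binary}
Let $U$ be binary.

(a) For every $\varepsilon>0$ there is $\delta>0$ such that $I<\delta$ implies $g\ge(1-\varepsilon)I^{3/2}/\sqrt2$.

(b) For every $\delta>0$ there is $K$ such that $I\ge\delta$ implies $\ln2-I\le Kg$.

(c) There are $\delta,K>0$ such that, for uniform $U$, $I<\delta$ implies $I\le Kg$.
\end{Lemma}
\begin{IEEEproof}
Fix $0<\eta<1$ and let $\beta_u=\Pr\{r_u\le\eta\}$. The function $\chi(r)=r\ln r-r+1$ is at most $1$ on $[0,\eta]$ and at most $K_\eta\psi(r)$ elsewhere. By \eqref{id1},
\begin{align}\label{Ibound}
I=\E\sum_uQ(u)\chi(r_u)\le\sum_uQ(u)\beta_u+K_\eta g'.
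\end{align}
Since $1-\omega=\frac12\sum_uQ(u)(1-\sqrt{r_u})^2$, we also have, for each $u$,
\begin{align}\label{betabound}
g'\ge\E(1-\omega)^2\ge\tfrac14(1-\sqrt\eta)^4Q(u)^2\beta_u.
\end{align}
For uniform $U$ these give $I\le K(g+I^2/2)$, which proves (c).

For (a), it suffices to consider pairs with $0<I\to0$ and $g\le I^{3/2}$. Then $g'=O(I^{3/2})$. Assume $p=Q(1)\le\frac12$ and put $\beta=\beta_1$. By \eqref{betabound}, $\beta_0=O(g')$, so \eqref{Ibound} gives $p\beta\ge(1-o(1))I$. Next,
\begin{align*}
\E(r_1-1)^+=\E(1-r_1)^+\ge(1-\eta)\beta,
\end{align*}
and $r_1\le\eta$ implies $r_0\ge1+(1-\eta)p$. Jensen's inequality, \eqref{id1} and \eqref{betabound} now give
\begin{align*}
g'&\ge p\,\psi(1+(1-\eta)\beta)+(1-p)\beta\,\psi(1+(1-\eta)p)\\
&\qquad+\tfrac14(1-\sqrt\eta)^4p^2\beta.
\end{align*}
In particular $p\beta(p+\beta)=O(g')$, so $p+\beta=O(\sqrt I)\to0$. Expanding $\psi$ at $1$, we get
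\begin{align*}
g'&\ge(1-o(1))(1-\sqrt\eta)^4\,p\beta\,(\beta/4+p/2)\\
&\ge(1-o(1))(1-\sqrt\eta)^4\,(p\beta)^{3/2}/\sqrt2.
\end{align*}
Since $\eta$ is arbitrary and $I^2=o(I^{3/2})$, this proves (a).

In (b), $H(U)\ge\delta$ keeps both values of $Q$ away from $0$. Since $\sum_uQ(u)w_u=s\le e^{-\delta}$, for each $z$ some $u$ has $w_u\le e^{-\delta}$. For this $u$,
\begin{align*}
H(U|Z=z)\le2\sqrt{P(u|z)}\le2\sqrt{2w_u}\le K\Psi.
\end{align*}
So $H(U|Z)\le Kg$ by \eqref{id2}. By (R1), $R_0(U,Z)\le R_0(U,U)=H_2(U)$, where $H_2(U)=-\ln\sum_uQ(u)^2$. Hence
\begin{align*}
H(U)-H_2(U)\le g+H(U|Z)\le Kg.
\end{align*}
The ratio $(\ln2-H(U))/(H(U)-H_2(U))$ is continuous for $0<p<\frac12$ and tends to $1$ as $p\to\frac12$. It is therefore bounded when $p$ stays away from $0$. Thus $\ln2-H(U)\le Kg$, and (b) follows.
\end{IEEEproof}

For larger alphabets there are many pairs with $g=0$, and we use a different estimate.

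\begin{Lemma}\label{lem:general}
For every pair $(U,Z)$ there is a function $\varphi$ such that $\zeta=\iota(U;Z)-I-\varphi(U)$ satisfies
\begin{align*}
\E\big|\E[\zeta|Z]\big|\le Kg^{2/3},\qquad\E\zeta^2\le Kg^{1/3},
\end{align*}
where $K$ depends only on $q$.
\end{Lemma}
\begin{IEEEproof}
We have $w|\ln w|\le K(\sqrt{\psi(w)}+\psi(w))$ and $g\le\ln q$. So \eqref{id2} gives $\E|\iota-I|\le K\sqrt g$. Also $\Pr\{\iota<-x\}\le e^{-x}$ and $\Pr\{\iota>x\}\le\Pr\{Q(U)<e^{-x}\}\le qe^{-x}$, so $\E|\iota-I|^4\le K$. H\"older's inequality yields
\begin{align}\label{second}
\E(\iota-I)^2\le Kg^{1/3}.
\end{align}
Thus $\varphi=0$ works if $g=0$ or if $g$ exceeds any fixed positive constant. We may assume that $t\defn g^{1/3}$ is positive and small in terms of $q$.

Let $\cF$ be the family of sets $F$ of letters with $|Q(F)-s|\le t$. We claim that there are numbers $v(u)$ with
\begin{align}\label{vprop}
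|v(u)|&\le K\min(t,Q(u)),\nonumber\\
v(F)\defn\sum_{u\in F}v(u)&=s-Q(F)\quad\text{for all }F\in\cF.
\end{align}
Call $u$ heavy if $Q(u)>t$. Consider the linear system
\begin{align*}
\sum_{u\in F,\ u\text{ heavy}}x_u=1,\qquad F\in\cF.
\end{align*}
The vector $(Q(u)/s)$ satisfies each equation to within $q(q+1)t$. For a given $q$ there are only finitely many such systems. For the inconsistent ones, the residual of every vector is at least a fixed positive constant. For the consistent ones, the distance to the solution set is at most a constant times the residual. Since $t$ is small, our system has a solution $x$ within $Kt$ of $(Q(u)/s)$. Put $v(u)=sx_u-Q(u)$ for heavy $u$ and $v(u)=-Q(u)$ otherwise. This proves \eqref{vprop}.

Let $\varphi(u)=v(u)/Q(u)$. Then $\E\varphi(U)^2\le Kt$, and with \eqref{second} this gives the bound on $\E\zeta^2$.

Now fix a value of $Z$. Let $F=\{u:w_u>\frac12\}$ and $y_u=w_u-1\{u\in F\}$. Pointwise,
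\begin{align*}
|w_u\ln w_u-y_u|&\le K\psi(w_u),\\
\min(y_u^2,|y_u|)&\le K\psi(w_u).
\end{align*}
We have $\sum_uQ(u)y_u=s-Q(F)$ and $Q(u)|y_u|\le1$. These facts and \eqref{vprop} give
\begin{gather*}
(s-Q(F))^2\le K\Psi,\\
\sum_u|v(u)y_u|\le K\big(\sqrt{t\Psi}+\Psi\big).
\end{gather*}
Since $P(u|Z)=Q(u)w_u/s$, it follows that
\begin{align*}
s\,\E[\zeta|Z]&=\sum_uQ(u)w_u\ln w_u-\sum_uv(u)w_u\\
&=s-Q(F)-v(F)+O\big(\Psi+\sqrt{t\Psi}\big).
\end{align*}
The term $s-Q(F)-v(F)$ vanishes if $F\in\cF$. Otherwise $|s-Q(F)|>t$, and the term has magnitude at most $K(s-Q(F))^2/t\le K\Psi/t$. By \eqref{id2},
\begin{align*}
\E\big|\E[\zeta|Z]\big|\le K\big(g/t+\sqrt{tg}\big)=2Kg^{2/3}.
\end{align*}
\end{IEEEproof}

\subsection{Arbitrary input alphabets}
Consider a sequence of systems, and write $\Delta=nC-R_{0,S}(\bU,\bY)$. In proving any of the lower bounds we may assume $\Delta\le\sqrt n$. Let $Z_j=(\bY,U^{j-1})$, and let $\iota_j$, $I_j$, $g_j$ refer to the pair $(U_j,Z_j)$. Since $\sum_jI_j=I(\bU;\bY)\le nC$,
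\begin{align}\label{budget}
\sum_jg_j\le\Delta,\qquad\sum_jI_j\ge nC-\Delta.
\end{align}
Let $\iota^*=\ln[V^n(\bY|\bX)/\mu^n(\bY)]$. Given $\bU$, this is a sum of $n$ independent bounded variables. Its conditional mean is at most $nC$ and its conditional variance is $\sum_i\sigma^2_{X_i}$.

\begin{Lemma}\label{lem:total}
We have $\E|\iota^*-\sum_j\iota_j|\le\Delta+1$. With probability tending to $1$, $\sum_i\sigma_{X_i}^2\ge(\sigma^2-o(1))n$.
\end{Lemma}
\begin{IEEEproof}
By the chain rule, $\iota^*-\sum_j\iota_j=\ln[P_{\bY}(\bY)/\mu^n(\bY)]$. Its mean is $D(P_\bY\|\mu^n)\le nC-\sum_jI_j\le\Delta$. For any two laws $P_1,P_2$, the negative part of $\ln(P_1/P_2)$ has $P_1$-mean at most $1/e$. This proves the first assertion.

Let $\hat P$ be the type of $\bX$. The event that the type of $\bY$ is farther than a fixed distance from $\mu$ has exponentially small probability under $\mu^n$. Since $D(P_\bY\|\mu^n)=o(n)$, data processing shows that its true probability tends to $0$. By Chebyshev's inequality, the type of $\bY$ is also close to the output law $\hat PV$. Hence $\hat PV\to\mu$ in probability. Moreover, $C-\sum_x\hat P(x)D(V(\cdot|x)\|\mu)$ is nonnegative and has mean at most $\Delta/n$. An input law for which this quantity vanishes and whose output law is $\mu$ achieves capacity. By compactness, the distance from $\hat P$ to the set of capacity-achieving inputs tends to $0$ in probability. Now use \eqref{dispersion}.
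\end{IEEEproof}

Apply Lemma~\ref{lem:general} to each subchannel to obtain $\varphi_j$ and $\zeta_j$. Since $\zeta_j$ is a function of $Z_{j+1}$, the variables $\zeta_j-\E[\zeta_j|Z_j]$ are martingale differences. By \eqref{budget} and concavity,
\begin{align*}
\E\Big|\sum_j\zeta_j\Big|&\le K\sum_jg_j^{2/3}+K\Big(\sum_jg_j^{1/3}\Big)^{1/2}\\
&\le Kn^{1/3}\big(\Delta^{2/3}+\Delta^{1/6}\big).
\end{align*}
On the other hand, $\sum_j(\iota_j-\zeta_j)=\sum_j(I_j+\varphi_j(U_j))$ is a function of $\bU$. By Lemma~\ref{lem:total} and the Berry--Esseen theorem applied given $\bU$, the $L^1$ distance from $\iota^*$ to any function of $\bU$ is at least $c\sqrt n$, for some $c>0$ depending only on $V$. Therefore
\begin{align*}
c\sqrt n\le\Delta+1+Kn^{1/3}\big(\Delta^{2/3}+\Delta^{1/6}\big).
\end{align*}
This forces $\Delta\ge c'n^{1/4}$ for some $c'>0$ and all large $n$. Theorem~\ref{thm:main} is proved for $q\ge3$.

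\subsection{Binary inputs}
Let $q=2$ and fix $\delta>0$. Put
\begin{align*}
\cH=\{j:I_j\ge\delta\},\qquad k=|\cH|,\qquad\Lambda=\sum_{j\notin\cH}I_j.
\end{align*}
We first show that $\iota^*$ can rarely fall much below $nC-\Lambda$. Write
\begin{align*}
k\ln2-\sum_{j\in\cH}\iota_j=\ln\prod_{j\in\cH}2Q_j(U_j)-\sum_{j\in\cH}\ln P(U_j|Z_j).
\end{align*}
The first term on the right is a log-likelihood ratio, so its negative part has mean at most $1/e$. The remaining terms are nonnegative. The positive part of the left side thus has mean at most
\begin{align*}
\sum_{j\in\cH}(\ln2-I_j)+1\le K\Delta+1,
\end{align*}
by Lemma~\ref{lem:binary}(b) and \eqref{budget}. Next, $\E[e^{-\iota_j}|Z_j]\le1$ for every $j$, so $\E\exp(-\sum_{j\notin\cH}\iota_j)\le1$. Hence the negative part of $\sum_{j\notin\cH}\iota_j$ has mean at most $1$. Finally, \eqref{budget} gives
\begin{align}\label{count}
nC-\Lambda\le k\ln2+\Delta.
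\end{align}
Combining these three facts with Lemma~\ref{lem:total}, we obtain
\begin{align}\label{floor}
\E(nC-\Lambda-\iota^*)^+\le K(\Delta+1),
\end{align}
where $K$ depends only on $\delta$.

{\sl Proof of Theorem~\ref{thm:uniform}.} Take $\delta$ from Lemma~\ref{lem:binary}(c). Constant inputs have $I_j=0$, so $\Lambda\le K\Delta$. Then \eqref{floor} gives $\E(nC-\iota^*)^+\le K(\Delta+1)$. By Lemma~\ref{lem:total} and the Berry--Esseen theorem, the left side is at least a positive constant times $\sqrt n$. \hfill$\blacksquare$

{\sl Proof of the lower bound in Theorem~\ref{thm:main} for $q=2$.} Consider optimal systems, so that $\Delta=\Delta_n=O(\Gamma_n)$ by Section~\ref{sec:maps}. Fix $0<\varepsilon<\frac12$ and take $\delta$ from Lemma~\ref{lem:binary}(a). Lemma~\ref{lem:total} and the Berry--Esseen theorem give
\begin{align*}
\Pr\{\iota^*\le nC-(1-\varepsilon)L_n\}\ge n^{-(1-\varepsilon)^2/4-o(1)},
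\end{align*}
since the Gaussian tail at this point dominates the approximation error $O(n^{-1/2})$. If $\Lambda\le(1-2\varepsilon)L_n$, the left side of \eqref{floor} is at least $\varepsilon L_n$ times this probability. That exceeds $n^{1/4}$ by a positive power of $n$, which contradicts $\Delta=O(\Gamma_n)$. Hence $\Lambda>(1-2\varepsilon)L_n$ for large $n$.

By Lemma~\ref{lem:binary}(a) and convexity,
\begin{align*}
\Delta\ge\sum_{j\notin\cH}g_j\ge(1-\varepsilon)\frac{\Lambda^{3/2}}{\sqrt{2(n-k)}}.
\end{align*}
This shows first that $\Lambda=o(n)$. Then \eqref{count} gives $n-k\le(\theta+o(1))n$. Substituting back,
\begin{align*}
\Delta_n\ge(1-o(1))(1-\varepsilon)(1-2\varepsilon)^{3/2}\,\Gamma_n.
\end{align*}
Letting $\varepsilon\to0$ completes the proof. \hfill$\blacksquare$

\section{Concluding remarks}
For every DMC with positive dispersion, we have found the order of the smallest gap to capacity that bijective combining and splitting of $n$ copies can leave. For binary inputs we have also found the leading constant. The factor $(\ln n)^{3/4}$ in the binary case arises because the weak subchannels must carry nearly $L_n$ nats in order to keep the strong ones reliable. A third input letter allows most of this amount to be carried at much smaller cost.

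Several ingredients come from earlier work. Layers with biased inputs were used in multi-level coding by Jiang and Narayanan \cite{Jiang}, with mutual information as the criterion. The Z-step is a very noisy channel; such channels were studied systematically by Majani \cite{Majani}. Comparing an encoder with an ideal experiment by soft covering is the method of \cite{Cuff,Song}, and threshold decoding goes back to Feinstein and Shannon \cite{Shannon57}. Passing a residue or an index from one block to another is a form of chaining, as in \cite{Asym}. For symmetric channels with uniform inputs, parts (b) and (c) of Lemma~\ref{lem:binary} also follow from the extremality of the BEC \cite{Extremes}. The way information density fluctuations are shared among polar subchannels was studied in \cite{Varentropy}.

Two questions remain open. We have not determined the leading constant for $q\ge3$. Also, our label maps are given by tables of exponential size, so they establish the limit of the method but not a practical way of reaching it. It would be interesting to know whether a gap of $o(n^{-1/2})$ is possible with a label map and subchannel likelihoods that can be computed in polynomial time.

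\end{document}
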